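# Online Nearest Neighbor Anomaly Detection with an Exact False Alarm Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Detectors that accumulate nearest neighbor distances over time are used for online anomaly detection in video and other streams. For the MONAD detector, Doshi and Yilmaz gave an asymptotic false alarm bound $e^{-\omega_0h}$ at threshold $h$. The bound is one-sided, and its derivation assumes independent frames, one neighbor, and training points of unit intensity. We determine the exact first-order exponent of the same detector, with matching upper and lower bounds. The result allows any fixed number of neighbors, non-uniform features, several objects per frame, a class of dependent streams, and any intrinsic dimension. For full-dimensional features, the exponent grows linearly with the training size. It is the smaller of a term set by typical distances and a term set by the largest hole in the training set. For lower-dimensional features, the hole alone decides it. We also give a data-driven threshold that attains this exponent.

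**Keywords:** anomaly detection; nearest neighbors; CUSUM; false alarm rate; coverage threshold; asymptotic performance analysis

## 1. Introduction

An automated surveillance system is useful only if its false alarms are rare. The required rate is often too small to be measured on the training videos, so the threshold must be obtained by extrapolation. The key quantity is then the exponent at which the false alarm rate (FAR) decays with the threshold.

Doshi and Yilmaz [1] studied this question for MONAD, which feeds $k$ nearest neighbor ($k$NN) distances into a CUSUM recursion. Their Theorem 1 states that $FAR\le e^{-\omega_0h}$ as the number $n$ of reference points grows, with $\omega_0$ given by a Lambert-W formula. The derivation replaces the reference set by a Poisson process of intensity one, although the actual intensity is $n$ times an unknown density. It also averages over the reference set, whereas a deployed detector keeps one set and meets its holes repeatedly. Finally, it gives no lower bound, so the true exponent is left open.

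This paper makes the following contributions.

- We find the exact first-order false alarm exponent of MONAD, conditionally on the training data (Theorem 1). It has order $n$ or more, while the formula of [1] with the principal Lambert-W branch is a constant.
- We show that the exponent can be estimated from the training data without knowing the density or the intrinsic dimension. This yields a threshold rule that is valid for arbitrarily small target rates (Theorem 2).
- We show that some hypotheses on the features are unavoidable. For Gaussian features, for example, no exponential bound holds for all thresholds (Proposition 3).

Section 2 reviews earlier work, Section 3 states the results, Section 4 compares them with existing bounds, and Section 5 concludes. The proofs are in the appendices.

## 2. Related Work

The closest result is Theorem 1 of [1]. Bounds of the same form appear in [2, 3], and we know of no sharper analysis of this statistic. Kurt, Yilmaz and Wang [4] replace distances by empirical tail probabilities and obtain an asymptotic exponential bound for independent data. Conformal methods [5, 6] give finite-sample, distribution-free guarantees. These approaches use ranks, which discard the size of an extreme distance, so they do not determine the false alarm rate of MONAD.

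When the increments have a fixed law, the exponent of a CUSUM is the classical Cramér–Lundberg root. See Lorden [7] for the run length bound, Glynn and Whitt [8] for dependent increments, and [9] for estimation of the root under dependence. Lemma 1 below adapts these standard arguments, and our estimator is a capped version of the usual block estimator. In our problem the law of the increments is random and changes with $n$. Its root need not converge to the root of the limit law.

On the geometric side, the local Poisson limit of $k$NN distances is standard [10]. Reznikov and Saff [11] studied the covering radius of random points on regular sets, and Penrose [12] found its constant for smooth domains and polytopes. Higgs, Penrose and Yang [13] treated the largest distance from a second sample. From [12, 13] we borrow the packing argument and the choice of a critical radius through the expected uncovered mass. What is new here is the link between that radius and the false alarm exponent.

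## 3. Proposed Analysis

### 3.1 Motivation

A false alarm can be caused by a long run of moderately large distances, or by a few visits to the largest holes of the reference set. Suppose that a visit to such a hole adds $\phi$ to the statistic and has probability about $1/n$. Then the second route reaches $h$ with probability about $n^{-h/\phi}$, which no local limit theorem detects. We will prove that the more likely of these two routes determines the exponent.

### 3.2 Anomaly Detection

We recall the detector of [1]. A frame $\xi_t=(F_t^1,\dots,F_t^{J_t})$ lists the feature vectors in $\mathbb R^m$ of the objects detected at time $t$. Fix $k\ge1$ and $\alpha\in(0,1)$.

**Training:** The reference set contains $n$ nominal feature vectors ($n=M_2$ in [1]). Let $\rho(x)$ be the Euclidean distance from $x$ to its $k$th nearest reference point. Evaluate $\rho$ at all objects of a calibration clip of $N$ consecutive nominal frames. Let $d_\alpha$ be the empirical $(1-\alpha)$-quantile of these distances, and let $\phi$ be the $m$th power of the largest one.

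**Testing:** With $D_t=\max_i\rho(F_t^i)$ and $s_0=0$, put
$$\delta_t=D_t^m-d_\alpha^m,\qquad s_t=\max\{s_{t-1}+\delta_t,0\},\qquad T=\inf\{t:s_t>h\}.$$
We write $P'$ and $E'$ for probability and expectation on a nominal stream, given the training data. The false alarm rate is $FAR(h)=1/E'[T]$. "With high probability" (whp) means with probability tending to one as $n\to\infty$.

### 3.3 Feature Model

**(A1) Sampling.** The reference points are i.i.d. with law $\mu$. The calibration clip and the test stream are segments of two copies of a stationary process $(\xi_t)_{t\in\mathbb Z}$. The reference set and the two copies are independent, and $\liminf N/n>0$. Each frame contains between $1$ and $J$ distinct vectors, and
$$E\sum_i\mathbf 1\{F_t^i\in A\}=E[J_t]\,\mu(A)\quad\text{for every Borel set }A.$$

Objects within a frame may otherwise depend on each other arbitrarily. For independent single-object frames, this is the random split used in [1].

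**(A2) Temporal dependence.** There is $C\ge1$ such that
$$C^{-1}E[U]E[V]\le E[UV]\le C\,E[U]E[V]$$
for all nonnegative functions $U$ of $(\xi_t)_{t\le0}$ and $V$ of $(\xi_t)_{t\ge1}$.

Independent frames have $C=1$. The condition also holds for finite-state hidden Markov models with positive transition probabilities. It holds for Markov chains whose transition density, relative to the stationary law, is bounded above and away from zero.

**(A3) Geometry.** The support $K$ of $\mu$ is compact and has finitely many connected components. For some $1\le d\le m$, the ratio $g_r(x)=\mu(B(x,r))/r^d$, with $B(x,r)$ the closed ball, satisfies two conditions uniformly in $x\in K$:

- $0<c_0\le g_r(x)\le c_1<\infty$ for all small $r$;
- for each $\eta>0$, $g_r(x)\ge(1-\eta)g_s(x)$ whenever $r\le s$ and $s$ is small enough.

These conditions imply that $g(x)=\lim_{r\to0}g_r(x)$ exists on $K$.

Assumption (A3) holds for any continuous positive density $f$ on a $d$-dimensional convex body, because $\mathrm{vol}(K\cap B(x,r))/r^d$ is nonincreasing in $r$. The same monotonicity holds for ellipsoids, and a $C^1$ chart maps small balls to ellipsoids up to a factor $1+o(1)$. Hence compact $C^1$ submanifolds, with or without boundary, are also covered. So are finite disjoint unions of such sets of equal dimension. In these cases $g=v_df$ almost everywhere, where $v_d$ is the volume of the unit $d$-ball.

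### 3.4 False Alarm Exponent

Let $G$ and $G_t^i$ be independent Gamma$(k,1)$ variables, independent of the frames. Define $q>0$ by $\int P(G>q\,g(x))\,\mu(dx)=\alpha$, and set
$$p=\frac md,\qquad W_t=\max_{i\le J_t}\frac{G_t^i}{g(F_t^i)},\qquad \Delta=q^p-E[W_1^p].$$
The condition $\Delta>0$ says that the limiting nominal drift is negative. Under (A3) it holds for all small $\alpha$, since $q\to\infty$ as $\alpha\to0$.

When $d=m$, we also define
$$a_L(\theta)=E\,e^{\theta\sum_{t=1}^L(W_t-q)},\qquad \Lambda(\theta)=\lim_{L\to\infty}\frac{\log a_L(\theta)}L,\qquad \beta=\sup\{\theta\ge0:\Lambda(\theta)\le0\}.$$
For independent frames, $\Lambda=\log a_1$. The exponent is
$$\omega_*=\begin{cases}\min\Big\{\beta n,\ \dfrac{\log n}{\phi}\Big\},& d=m,\\[3mm] \dfrac{\log n}{\phi},& d<m.\end{cases}\tag{1}$$

**Theorem 1.** *Assume (A1)–(A3) and $\Delta>0$. For every $\varepsilon\in(0,1)$, with high probability,*
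$$\frac1n\,e^{-(1+\varepsilon)\omega_*h}\ \le\ FAR(h)\ \le\ C^4e^{-(1-\varepsilon)\omega_*h}\qquad\text{for all }h>0.\tag{2}$$
*Moreover, $\omega_*$ and $(\log n)/\phi$ both lie whp between two positive multiples of $n^{p}(\log n)^{1-p}$.*

*Proof.* The proof is given in Appendix A.

It follows that $-\log FAR(h)/(\omega_*h)\to1$ in probability for every fixed $h>0$, and more generally whenever $h/\phi\to\infty$. Thus $\omega_*$ cannot be increased by any constant factor.

### 3.5 Threshold Selection

Formula (1) involves the unknown quantities $d$ and $\beta$, but neither is needed to set the threshold. Let $\tilde\delta_t$ be the evidence computed on the calibration clip. For a block length $L$, define
$$\hat a_L(\omega)=\frac1{N-L+1}\sum_{t=1}^{N-L+1}e^{\omega(\tilde\delta_t+\dots+\tilde\delta_{t+L-1})},\qquad \hat\omega_L=\max\Big\{\omega\in\Big[0,\frac{\log n}\phi\Big]:\hat a_L(\omega)\le1\Big\}.$$

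**Theorem 2.** *Under the assumptions of Theorem 1, for every $\varepsilon\in(0,1)$ there is $L_0$ with the following property. For each fixed $L\ge L_0$, whp $|\hat\omega_L/\omega_*-1|\le\varepsilon$ and (2) holds with $\hat\omega_L$ in place of $\omega_*$. One can take $L_0=1$ if the frames are independent or if $d<m$.*

*Proof.* The proof is given in Appendix B.

Consequently, whp the threshold
$$h=\frac{\log(C^4/\gamma)}{(1-\varepsilon)\hat\omega_L}$$
gives $FAR\le\gamma$ simultaneously for all targets $\gamma\in(0,1)$, including targets far below $1/N$. If $C$ is unknown and $\varepsilon<1/2$, the threshold $\log(1/\gamma)/((1-2\varepsilon)\hat\omega_L)$ does the same for all $\gamma<C^{-4/\varepsilon}$.

The next result shows that neither the drift condition nor the restriction on the support can simply be dropped.

**Proposition 3.** *Assume (A1) and (A2). Suppose either that (A3) holds with $\Delta<0$, or that $\mu$ has a Lebesgue density that is positive on a set of infinite volume, in which case set $d=m$. Then there is $c>0$ such that, whp,*
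$$FAR(h)\ge \frac{c}{1+n^ph}\qquad\text{for all }h>0.$$

*Proof.* The proof is given in Appendix C.

## 4. Examples and Comparison

### 4.1 Explicit Exponents

Let $R=\max_{x\in K}\rho(x)$. Lemma 2 below shows that $\phi/R^m\to1$ in probability, so known coverage results make (1) explicit. They are used only in this section.

Suppose that $d=m\ge2$ and that $K$ is a compact domain with $C^2$ boundary. Let $f$ be continuous and positive, with minimum $f_0$ on $K$ and minimum $f_1$ on $\partial K$. Penrose [12, Theorem 4.1] proves that
$$nv_mR^m/\log n\to\max\{1/f_0,\,(2-2/m)/f_1\}\quad\text{almost surely.}$$
Therefore, in probability,
$$\frac{\omega_*}n\to\min\Big\{\beta,\ v_mf_0,\ \frac{m\,v_mf_1}{2m-2}\Big\}.$$
For the uniform law on $[0,1]^m$, the limit of $nv_mR^m/\log n$ is $2^{m-1}/m$ [12, Corollary 4.5].

Now take independent single-object frames, $k=1$, and the uniform law on a convex body of unit volume. Then $\Delta>0$ exactly when $\alpha<1/e$. In that case $\beta=uv_m$, where $u\in(0,1)$ solves $\alpha^u=1-u$. The same constant $u$ appears in [4]. For $\alpha=0.05$ we have $u\approx0.94$, which gives the following values.

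| Support | Limit of $\omega_*/(nv_m)$ | Dominant route |
|---|---|---|
| Disc or square, $m=2$ | $u\approx0.94$ | typical distances |
| Ball, $m\ge3$ | $m/(2m-2)$ | holes |
| Cube, $m\ge3$ | $m\,2^{1-m}$ | holes |

Correcting the Poisson intensity in [1] is therefore not enough. The corrected limit law has exponent $\beta n$, which for the ten-dimensional cube is about 48 times too large.

### 4.2 Comparison with the Existing Bound

The exponent in [1] is
$$\omega_0=v_m-\vartheta-\frac1\phi\,\mathcal W\big(-\phi\vartheta e^{-\phi\vartheta}\big),\qquad\vartheta=v_me^{-v_md_\alpha^m}.$$
There $\phi$ serves as an upper bound for $\delta_t$, so we read it as the $m$th power of the largest calibration distance. Under our assumptions $\phi\to0$ and $\vartheta\to v_m$. The function $\mathcal W$ has two real branches, and [1] does not name one.

On the principal branch, which is the software default, $\mathcal W(-xe^{-x})=-x$ for $0\le x\le1$. Hence $\omega_0=v_m$ whp. Theorem 1 improves this exponent by a factor of order $n^p(\log n)^{1-p}$.

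On the lower branch, $\mathcal W(-x)\sim\log x$ as $x\downarrow0$. Hence $\omega_0\sim\phi^{-1}\log(1/\phi)\sim p(\log n)/\phi$. By (2), this value is correct to first order when $d=m$ and the holes dominate. The resulting bound is false when $d<m$, and also when the first term of (1) is smaller by a constant factor, as for the square above. Formula (1) is correct in all these cases.

### 4.3 Computational Complexity

The calibration distances are already computed in training. Forming the block sums and evaluating $\hat a_L$ each cost $\mathcal O(N)$. Since $\hat a_L$ is convex and $\hat a_L(0)=1$, the value $\hat\omega_L$ can be found by bisection. The testing phase is unchanged.

## 5. Conclusion

We determined the first-order false alarm exponent of MONAD, showed how the largest hole of the reference set limits it, and gave a threshold rule that attains it. The results are asymptotic in the training size, with no rate of convergence, and we have not tested them on video data. The two sides of (2) match only for $h\gg\phi$, although both hold for every $h$. Dependent reference points, the critical case $\Delta=0$, and streams whose features stay nearly frozen between frames are not covered.

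## Appendix A. Proof of Theorem 1

### A.1 CUSUM bounds

By (A2), if $V\ge0$ depends only on frames after time $t$, then
$$C^{-1}E[V]\le E[V\mid\xi_u,\ u\le t]\le C\,E[V].\tag{3}$$
Integrating out the marks shows that the marked frames $(\xi_t,G_t^1,\dots,G_t^J)$ also satisfy (A2). The marked process is ergodic. Indeed, an invariant event $A$ agrees almost surely with a past event and with a future event, so $0=P(A\cap A^c)\ge C^{-1}P(A)P(A^c)$.

**Lemma 1.** *Let $x_t$ be a fixed real function of the $t$th marked frame, and let $T$ be the CUSUM stopping time for $(x_t)$ at threshold $h>0$. For $\omega\ge0$, put $S_L=x_1+\dots+x_L$ and $e_L=Ee^{\omega S_L}$.*

*(a) The limit $\sigma=\lim L^{-1}\log e_L$ exists in $(-\infty,\infty]$. If $e_1<\infty$, then $C^{-1}\le e_Le^{-L\sigma}\le C$ for all $L$.*

*(b) If $Ce_L\le1$ for some $L$, then $E[T]\ge C^{-4}e^{\omega h}$.*

*(c) If $P(S_L>z)\ge2Ce^{-\nu}$ for some $L$ and $z,\nu>0$, then $E[T]\le Le^{\nu(1+h/z)}$.*

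*(d) If $x_t\ge0$, then $e_L\le\exp\big(C\omega L\,E[x_1e^{\omega x_1}]\big)$.*

*Proof.* (a) By (A2), $Ce_L$ is submultiplicative and $e_L/C$ is supermultiplicative. If $e_1=\infty$, every $e_L$ is infinite. Otherwise Fekete's lemma gives
$$\sigma=\inf_L L^{-1}\log(Ce_L)=\sup_LL^{-1}\log(e_L/C).$$

(b) By (a), $\sigma\le0$. Put $Z_{u,t}=\exp\{\omega(S_t-S_u)-(t-u)\sigma\}$, which has mean in $[C^{-1},C]$. For $0\le u<t_0$, two applications of (A2) give
$$C^2P(T>u)\ge E[\mathbf 1_{T>u}Z_{u,t_0}]\ge\sum_{t=u+1}^{t_0}E[\mathbf 1_{T=t}Z_{u,t}Z_{t,t_0}]\ge C^{-2}\sum_{t=u+1}^{t_0}E[\mathbf 1_{T=t}Z_{u,t}].$$
On $\{T=t\}$, some $u<t$ has $S_t-S_u>h$, so $\sum_{u<t}Z_{u,t}\ge e^{\omega h}$. Summing over $u$, as in the usual Shiryaev–Roberts argument, gives $C^4E[T]\ge e^{\omega h}P(T\le t_0)$. Let $t_0\to\infty$. If $P(T=\infty)>0$, the claim is trivial.

(c) Let $\ell=\lfloor h/z\rfloor+1$, and divide time into groups of $\ell$ blocks of length $L$. By (3), given the past, all $\ell$ block sums of a group exceed $z$ with probability at least $(2e^{-\nu})^\ell$. This event forces an alarm. Hence $E[T]\le L\ell\,2^{-\ell}e^{\nu\ell}\le Le^{\nu(1+h/z)}$.

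(d) Apply (3) to $e^{\omega x_t}-1\le\omega x_te^{\omega x_t}$. The conditional mean of $e^{\omega x_t}$ given the past is then at most $1+C\omega E[x_1e^{\omega x_1}]$. Iterate over $t$. ∎

### A.2 The largest hole

Define
$$\Psi_n(r)=\int e^{-n\mu(B(x,r))}\mu(dx),\qquad r_n=\inf\{r:\Psi_n(r)\le1/n\},$$
$$y_n=nr_n^d,\qquad\kappa_n=\frac{\log n}{y_n},\qquad Y_t=nD_t^d,\qquad q_n=nd_\alpha^d.$$
Thus $n^p\delta_t=Y_t^p-q_n^p$. The function $\Psi_n$ is nonincreasing and right-continuous, so $\Psi_n(r_n)\le1/n$.

By (A3), $e^{-c_1nr^d}\le\Psi_n(r)\le e^{-c_0nr^d}$ for small $r$. Hence $\kappa_n\in[c_0,c_1]$ for large $n$. To prove that a probability tends to one, it suffices to do so along a further subsequence of every subsequence. We may therefore assume that $\kappa_n\to\kappa\in[c_0,c_1]$.

**Lemma 2.** *Assume (A1)–(A3), and let $R=\max_K\rho$.*

*(a) In probability, $R/r_n\to1$, $\phi/r_n^m\to1$, and $nP'(D_1>(1-\eta)r_n)\to\infty$ for each $\eta\in(0,1)$.*

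*(b) For each $0<\theta<\kappa$ and fixed $L$, $E'e^{\theta(Y_1+\dots+Y_L)}=O_P(1)$.*

*Proof.* We begin with three estimates.

First, fix $0<a<b$. No component of $K$ is a single point, since such a point would be an atom of $\mu$. So for large $n$, every $x\in K$ has a point of $K$ at distance exactly $(a+b)r_n/2$. The ball of radius $(b-a)r_n/3$ about that point lies in $B(x,br_n)\setminus B(x,ar_n)$. Its mass is at least $c(\log n)/n$, where $c=c(a,b)>0$. Thus $\Psi_n(br_n)\le n^{-c}\Psi_n(ar_n)$. By the definition of $r_n$, for each $\eta\in(0,1)$ there is then $c>0$ such that, for large $n$,
$$\Psi_n((1+\eta)r_n)\le n^{-1-c},\qquad\Psi_n((1-\eta)r_n)\ge n^{-1+c}.\tag{4}$$

Second, $P(\mathrm{Bin}(n,\pi)<k)\le e^k(1+n\pi)^{k-1}e^{-n\pi}$ for $\pi\in[0,1]$. Hence, for small $r$,
$$E\,\mu\{\rho>r\}\le e^k(1+c_1nr^d)^{k-1}\Psi_n(r).\tag{5}$$

Third, $\rho$ is 1-Lipschitz. Considering the ball of radius $\eta r_n$ about a maximizer of $\rho$ gives
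$$R>ar_n\ \Longrightarrow\ n\,\mu\{\rho>(a-\eta)r_n\}\ge c_0\eta^dy_n.\tag{6}$$

(a) By (6), Markov's inequality, (5) and (4),
$$P(R>(1+2\eta)r_n)\le\frac{n\,E\,\mu\{\rho>(1+\eta)r_n\}}{c_0\eta^dy_n}\to0.$$

For the other direction, put $s=(1-\eta)r_n$ and $w(x)=e^{-n\mu(B(x,s))}$. Choose points $x_1,x_2,\dots$ successively. The point $x_i$ lies in $K\setminus\bigcup_{j<i}B(x_j,2s)$, and $w(x_i)$ is at least half the supremum of $w$ on that set. By compactness the procedure stops, and the balls $B(x_i,2s)$ then cover $K$. Therefore
$$\Psi_n(s)\le2c_1(2s)^d\sum_iw(x_i).$$
Since $s^d=O((\log n)/n)$, (4) gives $\sum_iw(x_i)\to\infty$.

The balls $B(x_i,s)$ are disjoint and have masses $\pi_i=O((\log n)/n)$. The $i$th ball contains no reference point with probability $(1-\pi_i)^n$, which is at least $w(x_i)/2$ for large $n$. These events are pairwise negatively correlated, because $1-\pi_i-\pi_j\le(1-\pi_i)(1-\pi_j)$. The number of empty balls thus has mean tending to infinity and variance at most its mean. By Chebyshev's inequality, $R>s$ whp. This proves $R/r_n\to1$.

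Now (6) shows that $\mathcal H=\{\rho>(1-\eta)r_n\}$ satisfies $n\mu(\mathcal H)\to\infty$ in probability, for each $\eta$. By (A1), a frame meets $\mathcal H$ with probability at least $\mu(\mathcal H)/J$, which gives the third claim. Given the reference set, (3) shows that the calibration clip misses $\mathcal H$ with probability at most $\exp\{-N\mu(\mathcal H)/(CJ)\}$. This tends to zero in probability. Hence $(1-\eta)^mr_n^m\le\phi\le R^m$ whp, which gives the second claim.

(b) By (A2), it suffices to treat $L=1$. Choose $\eta>0$ and $\theta'$ with
$$\theta<\theta'<(1-\eta)(1+\eta)^{-d}\kappa.$$
Let $0<y\le y_n$, $r=(y/n)^{1/d}$, and $\zeta=(1-\eta)y/y_n\le1$. For large $n$, the second condition of (A3) gives $n\mu(B(x,r))\ge\zeta\,n\mu(B(x,r_n))$ on $K$. By Jensen's inequality,
$$\Psi_n(r)\le\Psi_n(r_n)^\zeta\le e^{-(1-\eta)\kappa_ny}\le e^{-\theta'y}.$$
For $y_n\le y\le(1+\eta)^dy_n$, we also have $\Psi_n(r)\le e^{-\kappa_ny_n}\le e^{-\theta'y}$.

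On the event $\mathcal G=\{R\le(1+\eta)r_n\}$ we have $Y_1\le(1+\eta)^dy_n$. So (5) yields
$$P(\{Y_1>y\}\cap\mathcal G)\le Je^k(1+c_1y)^{k-1}e^{-\theta'y}\qquad\text{for all }y>0.$$
Thus $E[\mathbf 1_{\mathcal G}\,E'e^{\theta Y_1}]$ is bounded in $n$. Since $P(\mathcal G)\to1$, Markov's inequality finishes the proof. ∎

Part (a) gives
$$\frac{\log n}\phi=(1+o_P(1))\,\kappa\,n^py_n^{1-p}.\tag{7}$$

### A.3 Typical distances

**Lemma 3.** *Assume (A1), (A2), and that $g(x)=\lim_{r\to0}g_r(x)$ exists in $(0,\infty)$ for $\mu$-almost every $x$. Fix $L$ and a continuous $\psi:[0,\infty)^L\to[0,\infty)$ such that $E'[\psi(Y_1,\dots,Y_L)^b]=O_P(1)$ for some $b>1$. Then $\bar\psi=E\psi(W_1,\dots,W_L)$ is finite, and the following limits hold in probability.*

*(a) $E'\psi(Y_1,\dots,Y_L)\to\bar\psi$.*

*(b) For any deterministic $L_n\to\infty$, $L_n^{-1}\sum_{t\le L_n}\psi(Y_t,\dots,Y_{t+L-1})\to\bar\psi$. The same holds for averages over the calibration clip.*

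*(c) $q_n\to q$.*

*Proof.* Let $x_1,\dots,x_j$ be distinct points at which $g$ exists in $(0,\infty)$, and let $z_1,\dots,z_j>0$. The balls $B(x_i,(z_i/n)^{1/d})$ are eventually disjoint. Their reference counts are multinomial with means tending to $z_ig(x_i)$, so they converge to independent Poisson variables. It follows that the variables $n\rho(x_i)^d$ converge jointly in law to independent variables distributed as $G/g(x_i)$.

The hypothesis on $g$ implies that $\mu$ has no atoms. By (A2), the joint law of two different frames is dominated by $C$ times the product law. Hence all objects in two independent copies of the stream are almost surely distinct. Conditioning on the frames and using dominated convergence, the scaled distances of any finite set of frames converge jointly in law to the variables $G_t^i/g(F_t^i)$. The limits for the two copies are independent.

Suppose first that $\psi$ is bounded. Using one copy gives $E[E'\psi]\to\bar\psi$, and using two gives $E[(E'\psi)^2]\to\bar\psi^2$. This proves (a).

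For (b), fix $\eta>0$. By the ergodic theorem, there is $\ell$ such that the average of $\ell$ consecutive terms $\psi(W_t,\dots,W_{t+L-1})$ is within $\eta$ of $\bar\psi$ in $L^1$. By convergence in law, the corresponding average for $Y$ is within $2\eta$ for large $n$. Split the long average into groups of $\ell$ terms. Stationarity and the triangle inequality bound its $L^1$ error by $2\eta+O(\ell/L_n)$. The calibration frames have the same joint law with the reference set, so they are covered too.

For (c), apply the same argument to $\sum_i\mathbf 1\{n\rho(F_t^i)^d>y\}$ and to $J_t$. This is allowed because the limiting distances have no atoms. The fraction of calibration objects with $n\rho^d>y$ therefore tends to $\int P(G>yg(x))\,\mu(dx)$. This function of $y$ is continuous and strictly decreasing, so the quantiles converge.

For unbounded $\psi$, part (a) applied to $\min\{\psi^b,H\}$ bounds $E\min\{\psi(W_1,\dots,W_L)^b,H\}$ uniformly in $H$. Hence $\bar\psi<\infty$. Given the reference set, the error made by replacing $\psi$ with $\min\{\psi,H\}$ in (a) or (b) has mean at most $H^{1-b}E'[\psi^b]$. Apply Markov's inequality, let $n\to\infty$, and then let $H\to\infty$. ∎

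### A.4 The constant $\beta$

Let $d=m$. We claim that
$$0<\beta<\infty,\qquad\Lambda<0\ \text{ on }(0,\beta),\qquad\Lambda>0\ \text{ on }(\beta,\infty).\tag{8}$$
The limit $\Lambda$ exists by Lemma 1(a). It is convex, with $\Lambda(0)=0$. Since $W_1\ge G_1^1/c_1$, it is infinite for $\theta\ge c_1$.

Choose $\tau>0$ with $Ce^{-\tau\Delta}<1$. By the ergodic theorem,
$$\exp\Big\{\frac\tau L\sum_{t\le L}(W_t-q)\Big\}\to e^{-\tau\Delta}\quad\text{almost surely.}$$
The variable $W_1\le\sum_iG_1^i/c_0$ has an exponential moment. By Lemma 1(d), the variables above are therefore bounded in $L^2$ for large $L$. So $Ca_L(\tau/L)<1$ for large $L$, and Lemma 1(a) gives $\Lambda(\tau/L)<0$. Convexity and the definition of $\beta$ now give (8).

Together, (7) and (8) prove the statement about orders in Theorem 1.

### A.5 The upper bound

Given the training data, $\delta_t$ is a fixed bounded function of $\xi_t$. Hence Lemma 1 applies under $P'$.

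*Case $d=m$.* By (7), $\omega_*/n\to\theta_*:=\min\{\beta,\kappa\}$ in probability. Let $\theta=(1-\varepsilon/2)\theta_*$. By (8), there is $L$ with $Ca_L(\theta)<1$. Since $\theta<\kappa$, Lemma 2(b) supplies the moment condition of Lemma 3. Parts (a) and (c) of that lemma give
$$E'e^{n\theta(\delta_1+\dots+\delta_L)}=e^{-\theta Lq_n}\,E'e^{\theta(Y_1+\dots+Y_L)}\to a_L(\theta)$$
in probability. By Lemma 1(b), whp $FAR(h)\le C^4e^{-n\theta h}$ for all $h>0$. Finally, $n\theta\ge(1-\varepsilon)\omega_*$ whp.

*Case $d<m$.* Put
$$\lambda_n=(1-\varepsilon/2)\,\kappa\,y_n^{1-p},\qquad\theta=(1-\varepsilon/4)\,\kappa.$$
Since $p>1$, we have $\lambda_n\to0$. Also $Y_t\le nR^d=(1+o_P(1))y_n$. So there is an event, determined by the reference set and of probability tending to one, on which
$$\lambda_nY_t^p\le\theta Y_t\quad\text{for every nominal frame.}\tag{9}$$

Choose $\tau>0$ with $Ce^{-\tau\Delta}<1$. Let $L_n=\lceil\tau/\lambda_n\rceil$ and
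$$Q_n=\exp\Big\{\lambda_n\sum_{t\le L_n}(Y_t^p-q_n^p)\Big\}.$$
By Lemma 2(b) and Lemma 3(b,c), $Q_n\to e^{-\tau\Delta}$ in probability. Take $b>1$ with $b\theta<\kappa$. On the event (9), Lemmas 1(d) and 2(b) give
$$E'Q_n^b\le\exp\big\{Cb\lambda_nL_n\,E'[Y_1^pe^{b\theta Y_1}]\big\}=O_P(1).$$

For $H\ge1$ we have $E'Q_n\le E'\min\{Q_n,H\}+H^{1-b}E'Q_n^b$. The first term tends to $e^{-\tau\Delta}$ in $L^1$. Taking $H$ large shows that $CE'Q_n\le1$ whp. Now apply Lemma 1(b) with block length $L_n$ and $\omega=n^p\lambda_n$. By (7), this $\omega$ is at least $(1-\varepsilon)\omega_*$ whp.

### A.6 The lower bound

*Holes.* Choose $\eta\in(0,1)$ with $(1-\eta)^m>1/(1+\varepsilon)$. Lemmas 2(a) and 3(c) give $\phi/r_n^m\to1$ and $d_\alpha/r_n\to0$ in probability. So whp, $D_1>(1-\eta)r_n$ implies $\delta_1>\phi/(1+\varepsilon)$. By Lemma 2(a),
$$P'\big(\delta_1>\phi/(1+\varepsilon)\big)\ge2C/n\quad\text{whp}.$$
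Lemma 1(c) with $L=1$ and $\nu=\log n$ gives, whp,
$$E'[T]\le n\exp\{(1+\varepsilon)h(\log n)/\phi\}\qquad\text{for all }h>0.\tag{10}$$
This completes the case $d<m$.

*Typical distances.* Let $d=m$ and $\theta=(1+\varepsilon)\beta$. There exist $L$ and $z>0$ such that
$$P\Big(\sum_{t\le L}(W_t-q)>z\Big)>2Ce^{-\theta z}.\tag{11}$$
Otherwise, for $\theta'\in(\beta,\theta)$, integrating the tail would give $a_L(\theta')\le1+2C\theta'/(\theta-\theta')$ for every $L$. This would imply $\Lambda(\theta')\le0$, contrary to (8).

The event in (11) is defined by a strict inequality, so its indicator can be approximated from below by bounded Lipschitz functions of the sum. By Lemma 3(a,c), whp
$$P'(\delta_1+\dots+\delta_L>z/n)\ge2Ce^{-\theta z}.$$
Lemma 1(c) with $\nu=\theta z$ then gives, whp,
$$E'[T]\le Le^{\theta z}e^{\theta nh}\le n\,e^{(1+\varepsilon)\beta nh}\qquad\text{for all }h>0.$$
Taking the smaller of this bound and (10) proves the lower bound in (2). ∎

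## Appendix B. Proof of Theorem 2

We keep the subsequence convention of Section A.2. It suffices to prove the claim about $\hat\omega_L/\omega_*$. The other claim follows by applying this one and Theorem 1 with a smaller $\varepsilon$.

*Case $d=m$.* By (8), there is $L_0$, independent of the subsequence, such that
$$a_L((1-\varepsilon/2)\beta)<1<a_L((1+\varepsilon)\beta)\qquad\text{for all }L\ge L_0.$$
For independent frames $a_L=e^{L\Lambda}$, so $L_0=1$ works.

Let $\theta=(1-\varepsilon/2)\theta_*$. By convexity, $a_L(\theta)<1$. Since $\theta<\kappa$, Lemmas 2(b) and 3(b,c) give $\hat a_L(n\theta)\to a_L(\theta)$ in probability. Also $n\theta<(\log n)/\phi$ whp. Hence $\hat\omega_L\ge n\theta\ge(1-\varepsilon)\omega_*$ whp.

Next let $\theta=(1+\varepsilon)\beta$. Choose $H$ with
$$e^{-\theta Lq}\,E\min\{e^{\theta(W_1+\dots+W_L)},H\}>1.$$
Lemma 3(b,c), applied to this truncated function, gives $\hat a_L(n\theta)>1$ whp. Since $\hat a_L$ is convex and $\hat a_L(0)=1$, it also exceeds one at all larger arguments. Thus, whp,
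$$\hat\omega_L\le\min\{(1+\varepsilon)\beta n,\ (\log n)/\phi\}\le(1+\varepsilon)\omega_*.$$

*Case $d<m$.* By definition, $\hat\omega_L\le\omega_*$. Fix any $L\ge1$ and take $\lambda_n,\theta$ as in (9). Let $\tilde Y_t$ be the analogue of $Y_t$ on the calibration clip, and put $Z_t=\tilde Y_t^p+\dots+\tilde Y_{t+L-1}^p$.

By Lemma 3(b), the average of $Z_t$ tends to $L\,E[W_1^p]$ in probability. By (9), Lemma 2(b), and Markov's inequality given the reference set, the average of $Z_t^2e^{\lambda_nZ_t}$ is $O_P(1)$. Using $e^x\le1+x+x^2e^x$ for $x\ge0$ and $\log(1+x)\le x$, we obtain
$$\log\hat a_L(n^p\lambda_n)\le\lambda_n\big(-L\Delta+o_P(1)\big).$$
The right side is negative whp. By (7), whp $n^p\lambda_n$ lies between $(1-\varepsilon)\omega_*$ and $\omega_*$. Hence $\hat\omega_L\ge(1-\varepsilon)\omega_*$ whp. ∎

## Appendix C. Proof of Proposition 3

If $\mu$ has a Lebesgue density $f$, Lebesgue's differentiation theorem gives $g=v_mf\in(0,\infty)$ at $\mu$-almost every point. So Lemma 3 applies. If $\{f>0\}$ has infinite volume, then
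$$E[W_1]\ge\frac1J\,E\sum_i\frac{G_1^i}{g(F_1^i)}\ge\frac k{Jv_m}\,\mathrm{vol}\{f>0\}=\infty.$$

In both cases of the proposition, there is therefore $H$ such that $x_t=\min\{W_t^p,H\}-q^p$ has positive mean. Choose $\tau>0$ with $e^{-\tau E[x_1]}<1/(2C)$. By the ergodic theorem and bounded convergence, there is $L$ such that
$$Ee^{-\lambda(x_1+\dots+x_L)}<\frac1{2C},\qquad\lambda=\tau/L.$$
Since $n^p\delta_t\ge\min\{Y_t^p,H\}-q_n^p$, Lemma 3(a,c) gives $E'e^{-\lambda n^p(\delta_1+\dots+\delta_L)}\le1/(2C)$ whp.

The event $T>jL$ implies $\delta_1+\dots+\delta_{jL}\le h$. Markov's inequality and (3) then give $P'(T>jL)\le e^{\lambda n^ph}2^{-j}$. Hence, for all $h>0$,
$$E'[T]\le L\sum_{j\ge0}\min\{1,\ e^{\lambda n^ph}2^{-j}\}\le L\Big(3+\frac{\lambda n^ph}{\log2}\Big).\qquad∎$$
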